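# A Sharp Square-Root Law for the Statistical Multiplexing Gain of Virtual Base Station Pools with Real-Time Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract**—Numerical examples suggest that a pool of about 50 virtual base stations (VBSs) obtains more than 75% of the large-pool multiplexing gain. We ask how much of this gain $M$ VBSs are guaranteed to obtain, whatever their load and radio capacity, and answer the question for real-time (Erlang) traffic. Call the mean number of idle radio servers of a stand-alone VBS its headroom. Give a heterogeneous pool at least its total stand-alone carried load plus the Euclidean norm of the headrooms in computational servers. We prove that the additional lost traffic is then at most the Euclidean norm of the stand-alone lost traffics, and that computational blocking is at most the largest stand-alone blocking probability. For every $M\ge2$, neither norm can be multiplied by a constant below one. For $M\ge 2$ identical VBSs whose blocking may rise by a factor $1+\kappa$, the guaranteed fraction of the gain, before rounding up to a whole server, equals $1-1/\sqrt M$ if and only if $\kappa\ge1/\sqrt M$. In this sense 16 VBSs always obtain 75% of the gain with blocking raised by at most a quarter, while 15 do not for any fixed $\kappa$.

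**Index Terms**—C-RAN, VBS pooling, statistical multiplexing, loss networks, Erlang formula.

## I. Introduction

A cloud radio access network (C-RAN) processes the sessions of many cells on common hardware. The cells are seldom full at the same time, so the pool needs fewer computational servers than it has radio servers. Larger pools save more, but they need longer fronthaul links. The pool size is fixed when these links are laid, whereas loads and radio allocations keep changing. A planner therefore needs to know what a given pool size guarantees.

Liu *et al.* [1], [2] model a VBS pool as a loss system with a radio limit at each VBS and one shared computational limit. They derive a recursion for the blocking probability and a large-pool approximation, and the figure of 75% at 50 VBSs comes from their examples. Wang and Zhou [3] observe a similar early gain for shared fronthaul. These studies evaluate given traffic parameters and do not consider the worst case over them.

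The model is a two-level tree loss network [4], whose asymptotics were studied by Mitra [5]. The standard guarantee for finite networks is Whitt's product bound [6], which treats each resource as if it received all of its offered traffic. It cannot give the law proved here (Remark 1). For a single resource, Smith and Whitt [7] proved that merging Erlang systems with a common service rate reduces lost traffic. Square-root capacity scaling is supported by the expansions and bounds of [8], [9], and D'Auria [10] proved that the Erlang delay formula is monotone under it. Adding safety margins in quadrature is classical for Gaussian demand [11]. Here the occupancies are discrete, skewed and truncated, and to our knowledge no such rule has been proved for them.

The main contributions, all for real-time traffic, are as follows.

- We bound a heterogeneous pool by a single Erlang system determined by its carried load. For identical VBSs this strictly improves the product bound.
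- We prove a root-sum-square dimensioning law for all pool sizes, loads and radio capacities, together with a guarantee for each VBS.
- We show that both constants of the law are optimal for each $M\ge2$. This gives the exact worst-case pooling gain of identical VBSs for relative tolerances $\kappa\ge1/\sqrt M$.

Section II describes the model. Section III bounds the blocking probability, and Section IV determines the worst-case gain. Sections V and VI give examples and numerical values, and Section VII concludes. The longer proofs are in the appendices.

## II. Model Formulation

### A. Sessions and Admission Control

We use the real-time model of [1], allowing every VBS to be different. VBS $i\in\{1,\dots,M\}$ has $K_i\ge1$ radio servers (r-servers) and receives an independent Poisson stream of sessions with offered load $a_i>0$. The pool has $N\ge1$ computational servers (c-servers). A session holds one r-server of its VBS and one c-server for an exponential time. It is lost if either is unavailable.

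We use the Erlang formula $B(s,a)$ for real $s,a>0$ [8], and write $R$ for its reciprocal:

$$R(s,a)=\frac1{B(s,a)}=\int_0^\infty(1+u/a)^s e^{-u}\,du. \tag{1}$$

Thus $B$ decreases in $s$ and increases in $a$. For integer $s$,

$$R(s,a)=\sum_{j=0}^{s}\frac{s!}{(s-j)!}\,a^{-j}. \tag{2}$$

### B. Stationary Distribution

Let $U_1,\dots,U_M$ be independent, with $U_i$ Poisson of mean $a_i$ conditioned on $U_i\le K_i$. Put $S=\sum_iU_i$. The stationary state of the pool has the law of $(U_i)$ conditioned on $S\le N$ [1], [4]. The computational blocking probability and the overall blocking probability of VBS $i$ are

$$P^{\rm bc}=\Pr\{S=N\mid S\le N\},\qquad P_i^{\rm b}=1-\frac{\Pr\{U_i<K_i,\ S<N\}}{\Pr\{S\le N\}}.$$

A stand-alone VBS has blocking probability $B_i=B(K_i,a_i)$. Its carried load, lost traffic and *headroom* are

$$\mu_i=\mathbb E U_i=a_i(1-B_i),\qquad L_i=a_iB_i,\qquad h_i=K_i-\mu_i>0.$$

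Write $A=\sum_i\mu_i$. Local balance gives $a_i(1-P_i^{\rm b})=\mathbb E[U_i\mid S\le N]$. Hence the additional traffic lost through the computational limit is

$$\Delta:=\sum_i a_i(P_i^{\rm b}-B_i)=A-\mathbb E[S\mid S\le N]=\frac{\mathbb E[(S-A)\mathbf 1_{S>N}]}{\Pr\{S\le N\}}. \tag{3}$$

Harris's inequality [12] says that decreasing functions of independent variables are nonnegatively correlated. Applied to the pairs $(-U_i,\mathbf 1_{S\le N})$ and $(\mathbf 1_{U_i<K_i},\mathbf 1_{S<N})$, it gives

$$B_i\le P_i^{\rm b}\le B_i+(1-B_i)P^{\rm bc}. \tag{4}$$

### C. Dimensioning Rule

Without pooling, $\sum_iK_i=A+\sum_ih_i$ c-servers are installed. We study the rule

$$N\ge A+\|\boldsymbol h\|,\qquad \|\boldsymbol h\|=\Big(\sum_ih_i^2\Big)^{1/2}. \tag{5}$$

It uses only the radio capacities and the mean stand-alone occupancies.

## III. Blocking Probability

### A. Reduction to One Erlang System

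A variable $S$ with support $\{0,\dots,m\}$ is *ultra log-concave* if the sequence $j!\Pr\{S=j\}$ is log-concave. Conditioning on an upper bound preserves this property, and so do independent sums, by Walkup's theorem [13]. In particular, the variable $S$ of Section II is ultra log-concave.

**Theorem 1 (Carried-Load Bounds).** *Let $S$ be ultra log-concave with mean $A>0$, and let $N\ge1$ be an integer.*

*(a) $A-\mathbb E[S\mid S\le N]\le A\,B(N,A)$.*

*(b) If $a(1-B(N,a))\ge A$, then $\Pr\{S=N\mid S\le N\}\le B(N,a)$.*

*Proof:* See Appendix A. The proof uses the crossing method for relatively log-concave laws [14]. Related Poisson tail comparisons appear in [15]. ∎

**Remark 1.** For identical VBSs we drop the index $i$. Part (a) then reads

$$1-P^{\rm b}\ge(1-B)\big(1-B(N,M\mu)\big). \tag{6}$$

The product bound [6] has $Ma$ in place of $M\mu$. With the smallest $N$ allowed by (5), we have $B(N,Ma)\ge1-N/(Ma)\to B$ as $M\to\infty$. So the product bound does not show that the additional blocking vanishes.

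### B. Total Lost Traffic

We next compare Erlang systems of different sizes along the curve $s=a+\zeta\sqrt a$. The quantity $R/\sqrt a$ need not increase along it: for example, $R(1,1)>R(2,2)/\sqrt2$. A constant correction restores monotonicity.

**Lemma 1 (Square-Root Scaling).** *For each $\zeta\ge0$, the function*

$$a\longmapsto \frac{R(a+\zeta\sqrt a,\,a)-2}{\sqrt a}$$

*is nondecreasing on the set where $a+\zeta\sqrt a\ge1$.*

*Proof:* See Appendix B. ∎

The gap between offered and carried load absorbs the correction $2$. This leads to the main result.

**Theorem 2 (Root-Sum-Square Law).** *Every real-time pool satisfying (5) has*

$$\Delta\le A\,B(N,A)\le\|\boldsymbol L\|=\Big(\sum_iL_i^2\Big)^{1/2}. \tag{7}$$

*In particular, for identical VBSs,*

$$N\ge M\mu+\sqrt M\,(K-\mu)\quad\Longrightarrow\quad P^{\rm b}\le\Big(1+\frac1{\sqrt M}\Big)B. \tag{8}$$

*Proof:* See Appendix C. ∎

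### C. Individual VBSs

A bound on total loss says little about a small VBS among large ones. The same rule also protects such a VBS.

**Theorem 3 (Individual Guarantee).** *If a real-time pool satisfies (5) and $\varepsilon=\max_iB_i$, then $P^{\rm bc}\le\varepsilon$. Consequently $P_i^{\rm b}\le B_i+(1-B_i)\varepsilon$ for every $i$.*

*Proof:* See Appendix D. ∎

## IV. Statistical Multiplexing Gain

The constants of Theorem 2 cannot be improved, even when the pool size and the traffic proportions are prescribed.

**Theorem 4 (Optimality).** *Fix $M\ge2$ and $p_1,\dots,p_M>0$ with sum one. For $\beta,c>0$, consider the real-time pools*

$$a_i=p_iT,\qquad K_i=\lceil a_i+\beta\sqrt{a_i}\,\rceil,\qquad N=\lceil A+c\|\boldsymbol h\|\rceil.$$

*Then $\Lambda(\beta,c)=\lim_{T\to\infty}\Delta/\|\boldsymbol L\|$ exists and is continuous in $c$. As $\beta\to\infty$, we have $\Lambda(\beta,1)\to1$, and $\Lambda(\beta,c)\to\infty$ for each $c<1$.*

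*Proof:* See Appendix E. ∎

Now take identical VBSs. As in [1], we compare the saving $MK-N$ with the large-pool saving $M(K-\mu)=Mh$. A capacity of $M\mu+rMh$ obtains the fraction $1-r$ of it. Rounding up costs less than one c-server for the whole pool.

**Definition 1 (Worst-Case Residual Fraction).** For $\kappa>0$, let $\rho(M,\kappa)$ be the infimum of all $r\ge0$ such that $N=\lceil M\mu+rMh\rceil$ gives $P^{\rm b}\le(1+\kappa)B$ for every $a>0$ and $K\ge1$.

**Corollary 1 (Guaranteed Pooling Gain).** *For real-time traffic and $M\ge2$,*

$$\rho(M,\kappa)=\frac1{\sqrt M}\ \text{ if }\kappa\ge\frac1{\sqrt M},\qquad \rho(M,\kappa)>\frac1{\sqrt M}\ \text{ if }\kappa<\frac1{\sqrt M}.$$

*Proof:* By (3), $P^{\rm b}$ is nonincreasing in $N$, and $\Delta/\|\boldsymbol L\|=\sqrt M\,(P^{\rm b}/B-1)$. Theorem 4 with $p_i=1/M$ and $c=r\sqrt M$ rules out every $r<1/\sqrt M$, whatever $\kappa$ is. If $\kappa\ge1/\sqrt M$, then $r=1/\sqrt M$ works by (8). If $\kappa\sqrt M<1$, choose $\beta$ with $\Lambda(\beta,1)>\kappa\sqrt M$. By continuity this inequality persists for some $c>1$, so $\rho\ge c/\sqrt M$. ∎

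**Remark 2.** The worst case in Theorem 4 is approached by large cells with small radio blocking. For a fixed cell type and a fixed absolute tolerance $\delta$, very large pools need less than (5). Indeed, (1) gives

$$R(N,A)\ge A\int_0^\infty e^{-At^2/2}dt=\sqrt{\pi A/2}\qquad(N\ge A).$$

By (6), $N=\lfloor M\mu\rfloor+1$ keeps $P^{\rm b}\le B+\delta$ once $M\ge2/(\pi\mu\delta^2)$. The residual gain $(N-M\mu)/(MK)$ is then at most $1/(MK)$. So the $M^{-3/4}$ regime reported in [1] belongs to the approximation used there and does not occur in the exact real-time model.

## V. Example Scenarios

### A. Several Classes of VBSs

Suppose class $v$ consists of $M_v$ identical VBSs and (5) holds. By (4), every term of the sum in (3) is nonnegative. Theorem 2 therefore gives

$$P_v^{\rm b}-B_v\le\frac{\big(\sum_wM_wL_w^2\big)^{1/2}}{M_va_v}.$$

For fixed class parameters and proportions, this is $O(M^{-1/2})$ for every class.

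### B. Nested Pools

Let $\mathcal C$ be a family of groups of VBSs, any two of which are disjoint or nested. Group $C$ may carry at most $N_C$ sessions, as when fronthaul links are aggregated in stages. If each group satisfies (5) for its own members, then the total additional lost traffic satisfies

$$\Delta\le\sum_{C\in\mathcal C}\Big(\sum_{i\in C}L_i^2\Big)^{1/2}.$$

To see this, condition on the limits one at a time, smaller groups first. Just before the limit of $C$ is imposed, the occupancy of $C$ is ultra log-concave and independent of the VBSs outside $C$. Its mean $A'$ is at most $A_C=\sum_{i\in C}\mu_i$. By Theorem 1(a), the new limit lowers the total carried load by at most $A'B(N_C,A')\le A_CB(N_C,A_C)$. Apply the second inequality of (7) and sum over $C$.

### C. Other Service Strategies

The general model of [1] allows a departure rate $f(u)$ at occupancy $u$. No comparable law holds for all nondecreasing $f$. Take identical VBSs with arrival rate one, $f(u)=1$ for $1\le u<K$, and $f(K)=1/\gamma$ with $0<\gamma\le1$. Then $B=\gamma/(K+\gamma)$ and $h\ge K/2$.

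If $N\le M(K-1)$, some state with $N$ sessions has product-form weight one, so $P^{\rm b}\ge(K+1)^{-M}$. For small $\gamma$, the requirement $P^{\rm b}\le(1+\kappa)B$ thus forces $N>M(K-1)$. The fraction of the gain obtained is then below $2/K$, which can be made arbitrarily small for any fixed $M$ and $\kappa$.

## VI. Numerical Results

The main example of [1] has $a=20$ and $K=30$, so $B\approx0.846\%$ and $h\approx10.169$. The table evaluates (8) for these values.

| $M$ | C-servers without pooling | $N$ from (5) | Fraction of large-pool gain | Guaranteed $P^{\rm b}$ |
|---|---|---|---|---|
| 4 | 120 | 100 | 49.2% | ≤ 1.27% |
| 16 | 480 | 358 | 75.0% | ≤ 1.06% |
| 40 | 1200 | 858 | 84.1% | ≤ 0.98% |
| 50 | 1500 | 1064 | 85.7% | ≤ 0.97% |
| 100 | 3000 | 2085 | 90.0% | ≤ 0.94% |

At $M=40$, the rule removes 28.5% of the c-servers and meets the 1% target used in [1].

The heterogeneous example of [1] has 20 VBSs with $K=30$ and 20 with $K=28$, all with $a=20$. Rule (5) gives 849 c-servers instead of 1160. It adds at most 1.85 erlangs to the 10.90 erlangs lost without pooling.

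## VII. Conclusion

For real-time traffic, adding the headrooms of VBSs in quadrature keeps the additional lost traffic below the quadrature sum of the stand-alone losses. This holds at every pool size, and for $M\ge2$ both constants are optimal. For identical VBSs and $\kappa\ge1/\sqrt M$, the guaranteed fraction of the pooling gain is exactly $1-1/\sqrt M$, before rounding.

Two questions remain open. We have not determined $\rho(M,\kappa)$ for $\kappa<1/\sqrt M$. We also do not know whether (8) extends to concave departure rates. These include the delay-tolerant traffic of [1] and exclude the counterexample of Section V-C.

## Appendix A: Proof of Theorem 1

Let $\Pi$ be Poisson with mean $a$ and mass function $\pi$. Then $\Pr\{\Pi=N\mid\Pi\le N\}=B(N,a)$ and $\mathbb E[\Pi\mid\Pi\le N]=a(1-B(N,a))$. The ratio $r(j)=\Pr\{S=j\}/\pi(j)$ is log-concave. Its $\pi$-weighted average over $\{0,\dots,N\}$ is $\bar r=\Pr\{S\le N\}/\Pr\{\Pi\le N\}$.

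Suppose $r(N)\ge\bar r$. Then $\{j\le N:r(j)\ge\bar r\}$ is an interval $\{j_0,\dots,N\}$, so every term of

$$\sum_{j\le N}\big(j-j_0+\tfrac12\big)\big(r(j)-\bar r\big)\pi(j)$$

is nonnegative. The sum equals $\Pr\{S\le N\}\big(\mathbb E[S\mid S\le N]-\mathbb E[\Pi\mid\Pi\le N]\big)$. Hence

$$\mathbb E[S\mid S\le N]\ge a(1-B(N,a)), \tag{9}$$

with strict inequality if $r(N)>\bar r$.

If the conclusion of (b) fails, then $r(N)>\bar r$. Now (9) gives $\mathbb E[S\mid S\le N]>A$, which is impossible.

For (a), take $a=A$. If $r(N)\ge\bar r$, then (9) is the claim. Otherwise some $j<N$ has $r(j)\ge\bar r>r(N)$, so $r$ is nonincreasing from $N$ on. Put $j_1=\max(N+1,\lceil A\rceil)$. Then $(j-A)(r(j)-r(j_1))\le0$ for all $j>N$, and therefore

$$\sum_{j>N}(j-A)r(j)\pi(j)\le r(j_1)\sum_{j>N}(j-A)\pi(j)=r(j_1)A\pi(N)\le\bar rA\pi(N).$$

Dividing by $\Pr\{S\le N\}$ proves (a). ∎

## Appendix B: Proof of Lemma 1

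The following notation is also used in Appendices C and D. Put

$$d=s-a,\qquad n=s+\tfrac12,\qquad q(x)=e^x-1-x,\qquad w(x)=e^{(d+1)x-aq(x)}.$$

Substituting $u=a(e^x-1)$ in (1) gives $R(s,a)=a\int_0^\infty w(x)\,dx$.

With $\psi=\Gamma'/\Gamma$, we need the classical bounds

$$\psi(n+\tfrac12)\ge\ln n,\qquad \Gamma(n+\tfrac12)\le\sqrt{2\pi}\,(n/e)^n. \tag{10}$$

For the first, $\psi'(n+\frac12)\le\sum_{j\ge0}[(n+j)(n+j+1)]^{-1}=1/n$, so the difference of the two sides decreases to zero. For the second, the logarithm of the ratio of the two sides increases, by the first bound, and tends to zero by Stirling's formula.

*Step 1: the derivative.* Let $d=\zeta\sqrt a$ and $\sigma=a^{-1/2}$. Then

$$R/\sqrt a=\int_0^\infty\exp\{(\zeta+\sigma)y-q(\sigma y)/\sigma^2\}\,dy.$$

Its derivative in $\sigma$ is

$$J=a\int_0^\infty\big(x-ak(x)\big)w(x)\,dx,\qquad k(x)=xq'(x)-2q(x)=(x-2)e^x+x+2.$$

It suffices to prove $J\le2$ whenever $s\ge\max(1,a)$. Let $W$ be the expression defining $J$, with the integral taken over the whole real line.

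*Step 2: the negative half-line.* Since $k(0)=k'(0)=0$ and $k''(x)=xe^x$,

$$k(x)=\frac{x^3}6e^{x/2}g(x),\qquad g(x)=\frac32\int_0^1(1-v^2)\cosh\frac{vx}2\,dv. \tag{11}$$

In particular $k(x)<0$ for $x<0$, so

$$J-W\le a\int_0^\infty xe^{-x/2}\,e^{-(n-a)x-aq(-x)}\,dx.$$

Substitute $z=\sqrt{2q(-x)}$. We have $z\le x$ and $z\,dz=(1-e^{-x})\,dx\ge xe^{-x/2}dx$. Hence

$$J\le W+\Theta(\xi),\qquad \xi=\frac{n-a}{\sqrt a},\qquad \Theta(b)=\int_0^\infty ze^{-z^2/2-bz}\,dz. \tag{12}$$

The function $\Theta$ is convex and decreasing, with $\Theta(0)=1$.

*Step 3: the whole line.* We have $a\int_{\mathbb R}w=e^aa^{-s}\Gamma(s+1)$. Under the normalized weight $w$ on $\mathbb R$, the variable $ae^x$ has the Gamma$(s+1)$ law. Thus $x$ has mean $m=\psi(s+1)-\ln a$, and $axe^x$ has mean $(s+1)m+1$. This gives

$$W=e^aa^{-s}\Gamma(s+1)\,\big[1+2d-(s+a)m\big].$$

Put $x_0=\ln(n/a)>0$. Then

$$ak(x_0)=(n+a)x_0-2(n-a),\qquad ak'(x_0)=nx_0-n+a.$$

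By (10), $m\ge x_0$, so the bracket is at most $x_0/2-ak(x_0)$. Also by (10), the prefactor is at most $\sqrt{2\pi a}\,e^{ak'(x_0)}$.

Let $\theta=2ak(x_0)/x_0$. If $\theta\ge1$, then $W\le0$ and $J\le1$. Assume from now on that $\theta<1$, so that

$$W\le\sqrt{2\pi a}\;\frac{x_0}2\,(1-\theta)\,e^{ak'(x_0)}. \tag{13}$$

We also have $x_0<3$. Otherwise $n\ge3/2$ would give $ak(x_0)\ge n(x_0-2)\ge x_0/2$.

*Step 4: reduction to one variable.* Write $g(x)=\sum_jg_jx^{2j}$. By (11),

$$g_j=\frac3{(2j+1)(2j+3)4^j(2j)!},\qquad \frac{(2j+2)g_{j+1}}{g_j}=\frac1{4(2j+5)}\le\frac1{20}.$$

So $g'(x)\le xg(x)/20$ for $x\ge0$. The integral in (11) also gives $1\le g(x)\le e^{x/2}$ there.

Put $b=\sqrt{3\theta}$, so that $b^2=ax_0^2e^{x_0/2}g(x_0)$. The bounds on $g$ give

$$\sqrt a\,x_0\le be^{-x_0/4},\qquad b\le\sqrt a\,x_0e^{x_0/2}\le\sqrt a\,(e^{x_0}-1)=\xi,$$

and, since $x_0<3$,

$$ak'(x_0)=\frac\theta2\cdot\frac{x_0k'(x_0)}{k(x_0)}\le\frac\theta2\Big(3+\frac{x_0}2+\frac{x_0^2}{20}\Big)\le\frac{b^2}2+1.3\,\theta\,\frac{x_0}4.$$

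Define $G(b)=\frac{\sqrt{2\pi}}6(3b-b^3)e^{b^2/2}$. Substituting these bounds into (13),

$$W\le G(b)\,e^{(1.3\theta-1)x_0/4}\le G(b)\,e^{\max(\theta-3/4,\,0)}.$$

For $3/4\le\theta<1$, the last expression is a constant times $\sqrt\theta\,(1-\theta)e^{5\theta/2}$. Its logarithmic derivative is at most $\frac23-4+\frac52<0$. Hence $W\le G(b')$ with $b'=\min(b,3/2)\le\xi$, and (12) yields $J\le G(b')+\Theta(b')$.

*Step 5: conclusion.* On $(0,\infty)$, the maximum of $G(b)/b$ is at $b=1$ and equals $1.377\ldots$. The maximum of $G$ is at $b=3^{1/4}$ and equals $1.657\ldots$. With $\phi$ and $\Phi$ the standard normal density and distribution function,

$$\Theta(1.2)=1-1.2\,\frac{1-\Phi(1.2)}{\phi(1.2)}<0.29.$$

If $b'\ge1.2$, then $J\le1.66+0.29<2$. If $b'\le1.2$, then $J\le1.38\,b'+\Theta(b')$. This convex function is below $2$ at both $0$ and $1.2$, so again $J<2$. ∎

## Appendix C: Proof of Theorem 2

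The first inequality of (7) is Theorem 1(a). For the second, put $F(y)=A\,B(A+\sqrt y,A)$. Since $B$ decreases in its first argument, it suffices to show $F(\|\boldsymbol h\|^2)\le\|\boldsymbol L\|$.

*Step 1: $F$ is log-convex.* Take $a=A$ and $d=\sqrt y>0$. Let $X$ have density $aw/R$ on $[0,\infty)$, with mean $\bar x$. Then $\partial_d\ln R=\bar x$ and $\partial_d\bar x=\operatorname{Var}X$. Since $(\ln F)'(y)=-\bar x/(2d)$, we must show $d\operatorname{Var}X\le\bar x$.

Integration by parts, using $w'=(d+1-aq')w$, gives

$$\operatorname{Cov}\big(X,aq'(X)\big)=1-a\bar x/R\le1.$$

The function $q'(x)=e^x-1$ is convex and vanishes at zero. Its chord slope between $\bar x$ and any $x\ge0$ is therefore at least $q'(\bar x)/\bar x$. Hence

$$1\ge\frac{aq'(\bar x)}{\bar x}\operatorname{Var}X.$$

Restricting $w$ to $[0,\infty)$ raises its mean, so $\bar x\ge\psi(s+1)-\ln a\ge\ln(n/a)$. Thus $aq'(\bar x)\ge n-a>d$, which proves the claim.

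*Step 2: one VBS.* By (2), and since $\mu_i<a_i$,

$$R(K_i,\mu_i)-1\ge\frac{a_i}{\mu_i}\big(R(K_i,a_i)-1\big)=\frac1{B_i}.$$

Hence $R(K_i,\mu_i)-2\ge1/B_i-1=\mu_i/L_i$.

Put $p_i=\mu_i/A$ and $y_i=h_i^2/p_i$. The points $(K_i,\mu_i)$ and $(A+\sqrt{y_i},A)$ both lie on the curve of Lemma 1 with $\zeta=h_i/\sqrt{\mu_i}$. Since $K_i\ge1$ and $A\ge\mu_i$, the lemma gives

$$\frac{\sqrt A}{F(y_i)}\ge\frac{R(A+\sqrt{y_i},A)-2}{\sqrt A}\ge\frac{R(K_i,\mu_i)-2}{\sqrt{\mu_i}}\ge\frac{\sqrt{\mu_i}}{L_i}.$$

That is, $p_iF(y_i)^2\le L_i^2$.

*Step 3: the pool.* We have $\sum_ip_i=1$ and $\sum_ip_iy_i=\|\boldsymbol h\|^2$. By Step 1, $F^2$ is convex, so

$$F(\|\boldsymbol h\|^2)^2\le\sum_ip_iF(y_i)^2\le\sum_iL_i^2.$$

This proves (7). For identical VBSs, $\Delta=Ma(P^{\rm b}-B)$ and $\|\boldsymbol L\|=\sqrt M\,aB$, which gives (8). ∎

## Appendix D: Proof of Theorem 3

For arbitrary $s,a>0$, let $X$ again have density $aw/R$ on $[0,\infty)$, with mean $\bar x$. Write $\mu=a(1-B(s,a))$ and $h=s-\mu$. Integrating the derivatives of $e^{-x}w$ and of $w$ gives

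$$\mathbb Ee^{-X}=\mu/s,\qquad a\,\mathbb E[e^X-1]=h+1.$$

Hence $h>0$ and $\partial_a\ln R=-h/a$, while $\partial_s\ln R=\bar x$. By Jensen's inequality and the bound $\ln t\ge2(t-1)/(t+1)$ for $t\ge1$,

$$\bar x\ge\ln\frac s\mu\ge\frac{2h}{s+\mu}. \tag{14}$$

By (1), the equation $B(s,a)=\varepsilon$ has a unique solution $a(s)$, which is smooth in $s>0$. Along this curve $\mu(s)=(1-\varepsilon)a(s)$ and $\mu'/\mu=\bar x/h$. For $z(s)=(s-\mu(s))^2/\mu(s)$, inequality (14) gives

$$(\ln z)'=\frac{2(1-\mu')}h-\frac{\mu'}\mu=\frac{2h-(s+\mu)\bar x}{h^2}\le0.$$

So $z$ is nonincreasing.

Since $B_i\le\varepsilon$, we have $a_i\le a(K_i)$. The mean of a truncated Poisson variable increases with its parameter, so $\mu_i\le\mu(K_i)$. Rule (5) gives $N\ge\mu_i+h_i=K_i$. The function $u\mapsto(s-u)^2/u$ decreases on $(0,s)$, and therefore

$$h_i^2/\mu_i\ge z(K_i)\ge z(N).$$

Multiplying by $\mu_i$ and summing gives $(N-A)^2\ge\|\boldsymbol h\|^2\ge z(N)A$. Since $A<N$, this means $A\le\mu(N)$. Theorem 1(b) with $a=a(N)$ now yields $P^{\rm bc}\le\varepsilon$. The second claim follows from (4). ∎

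## Appendix E: Proof of Theorem 4

Let $Z_1,\dots,Z_M$ be independent standard normal variables, and put $\nu=\phi(\beta)/\Phi(\beta)$. As $T\to\infty$, the variable $(U_i-a_i)/\sqrt{a_i}$ converges in law to $Z_i$ conditioned on $Z_i\le\beta$, which has mean $-\nu$. The second moments are bounded, so these variables are uniformly integrable. Hence

$$\|\boldsymbol L\|/\sqrt T\to\nu,\qquad\|\boldsymbol h\|/\sqrt T\to\beta+\nu.$$

Moreover, $(S-A)/\sqrt T$ converges in law to $Y=\sum_i\sqrt{p_i}\,(Z_i+\nu)$ conditioned on $\Omega=\{\max_iZ_i\le\beta\}$. This law has mean zero and no atoms. By (3) and uniform integrability,

$$\Lambda(\beta,c)=\frac{\mathbb E[Y\mathbf 1_{Y>c(\beta+\nu)}\mid\Omega]}{\nu\,\Pr\{Y\le c(\beta+\nu)\mid\Omega\}},$$

which is continuous in $c$.

Let $c\le1$ and $Z=\sum_i\sqrt{p_i}\,Z_i$. Since $\sum_i\sqrt{p_i}\ge1$, we have $Y\ge Z+\nu$. So $Z>c\beta$ implies $Y>c(\beta+\nu)$, and

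$$\nu\Lambda(\beta,c)\ge\mathbb E[Z\,\mathbf 1_{Z>c\beta}\mathbf 1_\Omega].$$

Because $M\ge2$, the number $\omega=\max_i\sqrt{p_i}$ is less than one. Fix $\gamma\in(1,1/\omega)$. The Gaussian vector with entries $D_i=Z_i-\sqrt{p_i}\,Z$ is independent of the standard normal variable $Z$. The event $\Omega$ occurs whenever $Z\le\gamma\beta$ and $\max_iD_i\le(1-\gamma\omega)\beta$. Therefore

$$\Lambda(\beta,c)\ge\Phi(\beta)\,\frac{\phi(c\beta)-\phi(\gamma\beta)}{\phi(\beta)}\,\Pr\{\max_iD_i\le(1-\gamma\omega)\beta\}.$$

As $\beta\to\infty$, the right side tends to infinity if $c<1$, and to one if $c=1$. Finally, $\Lambda(\beta,1)\le1$ by Theorem 2. ∎
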